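# On the worst-case opinion distance of the Friedkin-Johnsen model over random graphs with partially stubborn agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the Friedkin-Johnsen (FJ) model over an undirected random graph with independent links, where one community has stubbornness $\theta$ and the other agents have none. Wang, Xing and Johansson bounded the Euclidean distance between its final opinions and those over the expected graph, relative to the norm of the initial opinions, and asked for tighter bounds. For minimum expected degrees of at least logarithmic order, we determine the worst-case root-mean-square distance, outside an event of probability at most $n^{-3}$, up to absolute constants. The answer is an explicit function of $\theta$ and three degree parameters, and the matching examples meet the maximum degree up to a constant factor. The worst-case operator-norm distance is determined up to a logarithmic factor. If all agents are stubborn, $\theta\le1/2$, and the expected degrees lie between $\delta$ and $O(\Delta)$, then concentration for every deterministic initial opinion is guaranteed exactly when $\Delta/\delta^3\ll\theta\ll\delta^2/\Delta$. An example shows that raising the stubbornness can destroy concentration.

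## I. Introduction

In the Friedkin-Johnsen (FJ) model [2], [3], each agent repeatedly averages its neighbors' opinions with its own initial opinion. The weight on the initial opinion is its stubbornness. A large network is often known only through its link probabilities, and it is then natural to predict the final opinions from the expected graph. This raises the question of how wrong the prediction can be.

Xing and Johansson [4] bounded this error for gossip dynamics with totally stubborn agents. Wang, Xing and Johansson [1] treated the FJ model with a partially stubborn community, and theirs is the work closest to this paper. When all $n$ agents have stubbornness $\theta$ and the expected degrees lie in $[\delta,\Delta]$, their bound has order

$$\Delta^{3/2}\sqrt{\log n}\,/\,(\theta\delta^2).\tag{1}$$

They note that their bounds are conservative and leave sharper ones open. From (1) and a simulation on a homogeneous graph, they also suggest that the distance decreases with $\theta$.

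Related results use other models or norms. A mean-field limit for directed block models with media signals is proved in [5]. In [6], the expected final opinions on Erdős–Rényi graphs are approximated in the maximum norm, with stubbornness bounded away from zero. When all agents are stubborn, the FJ matrix is a personalized PageRank matrix, and PageRank on random graphs with comparable degrees is studied in [7], [8]. The resolvent argument of [7], combined with concentration of the normalized Laplacian [9], gives the order $\sqrt{\Delta\log n}/(\theta\delta)$. Like (1), this decreases with $\theta$ and is uninformative for $\theta\le\delta^{-1/2}$. We know of no earlier matching upper and lower bounds in these parameters.

This paper makes two contributions. First, in the setting of [1], including its logarithmic minimum-degree assumption, we bound the mean-square distance (Theorem 1) and the operator-norm distance (Theorem 2). For $\theta\le1/2$ and all agents stubborn, the root-mean-square bound has order

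$$\min\left\{\frac{\Delta}{\delta},\ \frac{\theta\Delta}{\delta^2}+\frac{\Delta}{\theta\delta^3}\right\}^{1/2}.$$

Second, allowing constant factors in the maximum degree and in the logarithmic assumption, we construct networks that attain the first bound up to a constant and the second up to a logarithm (Theorem 3). This holds for every $\theta\in(0,1)$, with or without non-stubborn agents. Consequently, concentration is guaranteed only in a window of stubbornness values (Corollary 1), and the distance on a fixed model need not be monotone in $\theta$ (Example 1).

Section II collects preliminaries and Section III states the problem. Section IV proves the bounds, and Section V applies them.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$. The $i$th basis vector is $\mathbf e_i$, and $\mathbf 1_{\mathcal C}$ is the indicator vector of a set $\mathcal C$. Vector inequalities are entrywise. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

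## II. Preliminaries

### A. Random graph model

The agents $\mathcal V=\{1,\dots,n\}$ are split into a stubborn set $\mathcal V_s$ and a non-stubborn set $\mathcal V_r$. Let $\Psi=[\psi_{ij}]\in[0,1]^{n\times n}$ be symmetric with zero diagonal. Each pair $e=\{i,j\}$ is linked independently with probability $\psi_e=\psi_{ij}$, and $A$ is the resulting adjacency matrix. The expected graph has weight matrix $\Psi$.

### B. FJ model

Fix $\theta\in(0,1)$, and put $\kappa=\theta/(1-\theta)$ and $S=\mathrm{diag}(\mathbf 1_{\mathcal V_s})$. For a symmetric nonnegative matrix $W$ with zero diagonal, let

$$d_i=\sum_jW_{ij},\qquad d_i^s=\sum_{j\in\mathcal V_s}W_{ij},\qquad D=\mathrm{diag}(d_i),\qquad L=D-W.$$

Call $W$ *admissible* if $d_i>0$ on $\mathcal V_s$ and $d_i^s>0$ on $\mathcal V_r$. In that case the FJ model

$$\mathbf x(t+1)=(I-\theta S)D^{-1}W\mathbf x(t)+\theta S\mathbf x(0)$$

converges to $P\mathbf x(0)$, where $P$ is the stochastic matrix [1], [3]

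$$P=\kappa GSD,\qquad G=M^{-1},\qquad M=\kappa SD+L.\tag{2}$$

The matrix $M$ is positive definite with nonpositive off-diagonal entries. Hence $M$ and all its principal submatrices have entrywise nonnegative inverses.

### C. Probability inequalities

**Lemma 1.** The following known inequalities hold.

(a) *(Chernoff [13].)* If $X$ is a sum of independent Bernoulli variables, then $\mathbb P(X\le\mathbb EX/8)\le\exp(-0.6\,\mathbb EX)$, and $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$.

(b) *(Efron–Stein [14].)* Let $\mathbf w$ be a vector-valued function of $A$, and let $\mathbf w^{+e},\mathbf w^{-e}$ be its values with $A_e$ set to $1$ and $0$. Then
$$\mathbb E\|\mathbf w-\mathbb E\mathbf w\|^2\le\sum_e\psi_e(1-\psi_e)\mathbb E\|\mathbf w^{+e}-\mathbf w^{-e}\|^2\le\mathbb E\sum_eA_e\|\mathbf w-\mathbf w^{-e}\|^2.$$

(c) *(Matrix Bernstein [15].)* Let $X_e$ be independent centered $n\times n$ matrices with $\|X_e\|\le U$. Suppose $\sum_e\mathbb EX_eX_e^\top$ and $\sum_e\mathbb EX_e^\top X_e$ have norm at most $\sigma^2$. With probability at least $1-n^{-3}$, we have $\|\sum_eX_e\|^2\lesssim\sigma^2\log n+U^2\log^2n$.

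(d) *(Erdős [16].)* A family of subsets of a $q$-element set with no chain of $j+1$ members has size at most $j\binom q{\lfloor q/2\rfloor}\le j2^q/\sqrt q$.

## III. Problem formulation

**Definition 1.** Let $0<a\le\Delta$, and let $0<b\le\Delta$ or $b=\infty$. A random graph model has *type* $(a,b,\Delta)$ if

- $\mathbb Ed_i\ge a$ for all $i\in\mathcal V_s$;
- $\mathbb Ed_i^s\ge b$ for all $i\in\mathcal V_r$;
- $\mathbb Ed_i\le\Delta$ for all $i$;
- $k:=\min\{a,b\}\ge8\log n$.

The parameters $a$ and $b$ correspond to $\delta^s$ and $\delta^{rs}$ in [1], and the last condition follows from Assumption 1 there. The value $b=\infty$ means that all agents are stubborn. Since $n>k\ge8\log n$ and $n\ge2$, we have $k>16$.

Let $\mathcal A$ be the event that $d_i\ge a/16$ on $\mathcal V_s$ and $d_i^s\ge b/16$ on $\mathcal V_r$. Define $\mathcal A_+$ in the same way with $8$ in place of $16$. Deleting one link from a graph in $\mathcal A_+$ leaves a graph in $\mathcal A$. By Lemma 1(a),

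$$\mathbb P(\mathcal A^c)\le\mathbb P(\mathcal A_+^c)\le n\exp(-0.6k)\le n^{-3}\exp(-k/10).\tag{3}$$

For a random graph model, unbarred quantities refer to $W=A$ and barred quantities to $W=\Psi$. On $\mathcal A$, both $\mathbf x(\infty)=P\mathbf x(0)$ and $\bar{\mathbf x}(\infty)=\bar P\mathbf x(0)$ exist.

**Problem.** Given $\theta$ and the type, find the largest possible order of $\|\mathbf x(\infty)-\bar{\mathbf x}(\infty)\|/\|\mathbf x(0)\|$ for deterministic $\mathbf x(0)\ne\mathbf 0$, and of $\|P-\bar P\|$.

The answer uses the quantities

$$\frac1m=\frac1b+\frac{1-\theta}a,\qquad
\rho^2=\frac\Delta m\min\left\{1,\ \frac\theta m+\frac1{m^2}+\frac1{\theta am}\right\},\qquad
\tau^2=\frac1b+\frac{(1-\theta)^2}a.\tag{4}$$

We always have $m\ge k/2$. If $\theta\le1/2$, then $m\le2k$ and $\tau^2\asymp1/m$. If $\theta>1/2$, then $\tau^2\le\Delta/m^2\asymp\rho^2$.

## IV. Main results

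### A. Deterministic estimates

The analysis in [1] controls $G$ through its norm, and the norm bound in Lemma 2(a) below is Lemma 4 there. We also use the fact that single columns of $G$ can be much smaller than its norm when no link has weight above one. A similar one-step expansion is used for effective resistances in [10]. Put

$$R=\frac1m+\frac1{\theta am},\qquad\alpha=\frac1m+\frac1{\theta m\sqrt a},\qquad\beta^2=\theta+\frac1m.$$

**Lemma 2.** Suppose $W$ has entries in $[0,1]$, with $d_i\ge a$ on $\mathcal V_s$ and $d_i^s\ge b$ on $\mathcal V_r$. Then, for all $i,j$:

(a) $G\mathbf 1\le(\theta m)^{-1}\mathbf 1$ and $\|G\|\le(\theta m)^{-1}$;

(b) $G_{ij}\le R$ and $\|G\mathbf e_j\|\le\alpha$;

(c) $\|P^\top\mathbf e_i\|\le\beta$.

*Proof.* (a) Let $\mathbf v$ equal $t=(1/a+1/b)/\kappa$ on $\mathcal V_s$ and $t+1/b=(\theta m)^{-1}$ on $\mathcal V_r$. On $\mathcal V_r$ we have $[M\mathbf v]_i=d_i^s/b\ge1$. On $\mathcal V_s$ we have $[M\mathbf v]_i\ge d_i(\kappa t-1/b)\ge1$. Thus $G\mathbf 1\le\mathbf v$. The norm bound follows because $G$ is symmetric and nonnegative.

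(b) We claim that $G\mathbf e_j=\mathbf p+\mathbf u$ with $\mathbf p,\mathbf u\ge\mathbf 0$, $\|\mathbf p\|_1\le1/m$ and $\|\mathbf u\|_\infty\le(\theta am)^{-1}$.

For $j\in\mathcal V_s$, multiplying $M\mathbf e_j=\frac{d_j}{1-\theta}\mathbf e_j-W\mathbf e_j$ by $G$ gives

$$G\mathbf e_j=\frac{1-\theta}{d_j}(\mathbf e_j+GW\mathbf e_j),\qquad\mathbf 0\le GW\mathbf e_j\le G\mathbf 1\le\frac1{\theta m}\mathbf 1.\tag{5}$$

This proves the claim for such $j$.

For $j\in\mathcal V_r$, let $M_r$ be the principal submatrix of $M$ on $\mathcal V_r$, and let $\mathbf p=M_r^{-1}\mathbf e_j$, extended by zero. Since $M_r\mathbf 1\ge b\mathbf 1$, symmetry gives $\|\mathbf p\|_1\le1/b\le1/m$. Put $\mathbf u=G\mathbf e_j-\mathbf p$. For $i\in\mathcal V_s$, (5) gives $u_i=G_{ji}\in[0,(\theta am)^{-1}]$. Since $M\mathbf u$ vanishes on $\mathcal V_r$, the remaining entries are $\mathbf u_r=M_r^{-1}W_{rs}\mathbf u_s$, where $W_{rs}$ is the $\mathcal V_r\times\mathcal V_s$ block of $W$. The matrix $M_r^{-1}W_{rs}$ is nonnegative with row sums one, so the claim follows.

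The claim gives $G_{ij}\le R$. By (a), $\|\mathbf u\|^2\le\|\mathbf u\|_\infty\|G\mathbf e_j\|_1\le(\theta^2am^2)^{-1}$, so $\|G\mathbf e_j\|\le\alpha$.

(c) By (2) and (5), every entry of $P$ is at most $\theta+1/m$. Each row is nonnegative and sums to one. ∎

Next we describe the effect of changing links, using the least-squares description of the FJ equilibrium (see [11]). For $e=\{i,j\}$ with $i<j$, let

$$B_e=[\,\mathbf e_i-\mathbf e_j,\ \sqrt\kappa S\mathbf e_i,\ \sqrt\kappa S\mathbf e_j\,]\in\mathbb R^{n\times3}.$$

Let $\tilde B_e$ be $B_e$ with its first column replaced by zero, and put $Q_e=\tilde B_e^\top-B_e^\top P$. Then

$$M=\sum_eW_eB_eB_e^\top,\qquad\kappa SD=\sum_eW_eB_e\tilde B_e^\top.\tag{6}$$

**Lemma 3.** Let $W$ and $W'$ be admissible, let $\mathbf x\in\mathbb R^n$, and put $\mathbf z=P\mathbf x$. Then:

(a) $P'-P=G'\sum_e(W'_e-W_e)B_eQ_e$;

(b) $B_eQ_e\mathbf x=\phi_{ij}\mathbf e_i+\phi_{ji}\mathbf e_j$, where $\phi_{ij}=z_j-[D^{-1}W\mathbf z]_i$;

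(c) $\sum_eW_e\|Q_e\mathbf x\|^2\le2\theta\,\mathbf x^\top SD\mathbf x$ and $\sum_eW_e\|B_eQ_e\mathbf x\|^2\le4\theta\,\mathbf x^\top SD\mathbf x$;

(d) $\mathbf z^\top M\mathbf z\le\kappa\,\mathbf x^\top SD\mathbf x$.

*Proof.* (a) By (6), $\sum_eW'_eB_eQ_e=\kappa SD'-M'P=M'(P'-P)$. Likewise $\sum_eW_eB_eQ_e=0$.

(b) The $i$th entry of $B_eQ_e\mathbf x$ is $z_j-z_i+\kappa S_{ii}(x_i-z_i)$. Row $i$ of $M\mathbf z=\kappa SD\mathbf x$ says that $\kappa S_{ii}(x_i-z_i)=z_i-[D^{-1}W\mathbf z]_i$. The $j$th entry is symmetric.

(c) The vector $\mathbf z$ minimizes

$$\mathbf v\mapsto\sum_eW_e\|\tilde B_e^\top\mathbf x-B_e^\top\mathbf v\|^2=\mathbf v^\top L\mathbf v+\kappa(\mathbf x-\mathbf v)^\top SD(\mathbf x-\mathbf v).$$

Since $2D-L$ is positive semidefinite, the value at $\mathbf v=\theta S\mathbf x$ is at most $(2\theta^2+\theta(1-\theta))\mathbf x^\top SD\mathbf x$. This gives the first bound. A weighted mean minimizes the weighted squared deviation, so $\sum_jW_{ij}\phi_{ij}^2\le\sum_jW_{ij}(z_j-z_i)^2$. Hence the second sum is at most $2\mathbf z^\top L\mathbf z$, which is at most twice the first sum.

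(d) By Cauchy–Schwarz, $\mathbf z^\top M\mathbf z=\kappa\mathbf z^\top SD\mathbf x\le(\mathbf z^\top M\mathbf z)^{1/2}(\kappa\mathbf x^\top SD\mathbf x)^{1/2}$. ∎

If $\theta\le1/2$, then $\kappa\le2\theta\le1$. Under the hypotheses of Lemma 2, the two lemmas then give

$$\|GB_e\|\lesssim\alpha,\qquad\|B_e^\top GB_e\|\lesssim R,\qquad\|Q_e\|\lesssim\beta,\qquad\|P\mathbf x\|^2\lesssim\mathbf x^\top SD\mathbf x/m.\tag{7}$$

For the third bound, the first row of $Q_e$ is a difference of two rows of $P$, and the other two have norm at most $\sqrt{2\kappa}$.

These estimates apply to the expected graph. Replacing $(a,b)$ by $(a/16,b/16)$ changes only constants, so (7) and $\|G\|\lesssim(\theta m)^{-1}$ also hold for every graph in $\mathcal A$. Finally, (4) implies

$$\alpha^2\theta\Delta+R^2\Delta/m\lesssim\rho^2\qquad\text{if }\theta am\ge1.\tag{8}$$

### B. Upper bounds for the opinion distance

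**Theorem 1.** For every model of type $(a,b,\Delta)$, every $\theta\in(0,1)$ and every deterministic $\mathbf x(0)$, we have $\mathbb P(\mathcal A)\ge1-n^{-3}$ and

$$\mathbb E\big[\|\mathbf x(\infty)-\bar{\mathbf x}(\infty)\|^2\,1_{\mathcal A}\big]\lesssim\rho^2\|\mathbf x(0)\|^2.$$

*Proof.* The probability bound is (3). Write $\mathbf x=\mathbf x(0)$ and assume $\|\mathbf x\|=1$. Set $G=0$ for graphs outside $\mathcal A$, and define

$$\xi_e=A_e-\psi_e,\qquad\mathbf y_e=B_e\bar Q_e\mathbf x,\qquad\mathbf y=\sum_e\xi_e\mathbf y_e,\qquad\mathbf w=G\mathbf y.\tag{9}$$

By Lemma 3(a), $\mathbf w=(P-\bar P)\mathbf x$ on $\mathcal A$. It vanishes elsewhere, so we must bound $\mathbb E\|\mathbf w\|^2$.

**Step 1: large and very small stubbornness.** If $\theta>1/2$, then Lemmas 2(a) and 3(c) give

$$\mathbb E\|\mathbf w\|^2\lesssim m^{-2}\sum_e\psi_e\|\mathbf y_e\|^2\lesssim\Delta/m^2\asymp\rho^2.$$

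If $\theta\le1/2$ and $\theta am<1$, then the last bound in (7) gives $\mathbb E\|\mathbf w\|^2\lesssim\Delta/m=\rho^2$. Assume from now on that $\theta\le1/2$ and $\theta am\ge1$.

**Step 2: the variance.** On $\mathcal A_+$, if $A_e=1$, Lemma 3(a) gives $\mathbf w-\mathbf w^{-e}=G^{-e}B_eQ_e\mathbf x$. By (7) and Lemma 3(c),

$$\sum_eA_e\|\mathbf w-\mathbf w^{-e}\|^2\lesssim\alpha^2\sum_eA_e\|Q_e\mathbf x\|^2\lesssim\alpha^2\theta\,\mathbf x^\top SD\mathbf x.$$

For every graph, $\|\mathbf w\|^2\le4n$, because $P$ and $\bar P$ are stochastic. So the left side is at most $8n^3$ outside $\mathcal A_+$. Lemma 1(b) and (3) now give

$$\mathbb E\|\mathbf w-\mathbb E\mathbf w\|^2\lesssim\alpha^2\theta\Delta+\exp(-k/10)\lesssim\rho^2.$$

The last step uses (8) and $\exp(-k/10)\lesssim m^{-3}$.

**Step 3: the bias.** By independence,

$$\mathbb E[\xi_eG]=\psi_e(1-\psi_e)\mathbb E[G^{+e}-G^{-e}]=(1-\psi_e)\mathbb E[A_e(G-G^{-e})].$$

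Hence $\mathbb E\mathbf w=\mathbb E\mathbf v$, where

$$\mathbf v=\sum_eA_e(1-\psi_e)(G-G^{-e})B_e\bar Q_e\mathbf x.$$

Let $\Xi=\sum_eA_e\|\bar Q_e\mathbf x\|^2$. Lemma 3(c) gives $\mathbb E\Xi\le2\theta\Delta$.

On $\mathcal A_+$, if $A_e=1$, then $G-G^{-e}=-GB_eB_e^\top G^{-e}$. Therefore

$$M\mathbf v=-\sum_eA_eB_e\mathbf g_e,\qquad\mathbf g_e=(1-\psi_e)B_e^\top G^{-e}B_e\bar Q_e\mathbf x,$$

and $\|\mathbf g_e\|\lesssim R\|\bar Q_e\mathbf x\|$ by (7). Cauchy–Schwarz and (6) give

$$\mathbf v^\top M\mathbf v\le(\mathbf v^\top M\mathbf v)^{1/2}\Big(\sum_eA_e\|\mathbf g_e\|^2\Big)^{1/2}.$$

Thus $\|\mathbf v\|^2\lesssim R^2\Xi/(\theta m)$ on $\mathcal A_+$.

For every graph, (7) also gives $\|\mathbf v\|\lesssim\alpha\sum_eA_e\|\bar Q_e\mathbf x\|\le\alpha n\sqrt\Xi$. We use this outside $\mathcal A_+$, together with Cauchy–Schwarz, and obtain

$$\|\mathbb E\mathbf w\|^2\lesssim\Big(\frac{R^2}{\theta m}+\alpha^2n^2\,\mathbb P(\mathcal A_+^c)\Big)\mathbb E\Xi\lesssim\frac{R^2\Delta}m+\alpha^2\theta\Delta\lesssim\rho^2.$$

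Adding the variance and the squared bias proves the theorem. ∎

**Remark 1.** The proof uses the upper bound $\Delta$ only for stubborn agents. If all agents are stubborn and $\theta>1/2$, then $\rho\asymp(1-\theta)\sqrt\Delta/a$. This vanishes as $\theta\to1$, which the bounds of [1] do not.

The next theorem covers all initial opinions at once. Its proof normalizes $M-\bar M$ by $\bar M$, as in spectral sparsification [12].

**Theorem 2.** For every model of type $(a,b,\Delta)$ and every $\theta\in(0,1)$, with probability at least $1-5n^{-3}$ the event $\mathcal A$ holds and

$$\|P-\bar P\|\lesssim(\rho+\tau)\sqrt{\log n}+\sqrt{\Delta/m^3}\,\log n\lesssim(\rho+\tau)\log n.$$

*Proof.* The second inequality holds because $\Delta/m^3\le\rho^2$. Put $\ell=\log n$ and $Y=\sum_e\xi_eB_e\bar Q_e$. On $\mathcal A$ we have $P-\bar P=GY$. Each probabilistic estimate below fails with probability at most $n^{-3}$.

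**Step 1: $\theta>1/2$.** By Lemma 3(b), $B_e\bar Q_e$ is supported on rows $i$ and $j$, and each of these rows is a difference of two probability vectors. Together with Lemma 3(c), this shows that Lemma 1(c) applies to $Y$ with $U=2$ and $\sigma^2=4\Delta$. As $\ell\le\Delta$, we get $\|GY\|^2\lesssim\Delta\ell/m^2\asymp\rho^2\ell$.

**Step 2: $\theta\le1/2$ and $R\ell>c_0$.** Here $c_0\in(0,1)$ is a small absolute constant, chosen in Step 3. By Lemma 1(a), all degrees are at most $6\Delta$, so (7) gives $\|P-\bar P\|^2\lesssim\Delta/m$. Either $\ell/m>c_0/2$ or $\ell/(\theta am)>c_0/2$. In the first case $\Delta/m\lesssim\Delta\ell^2/m^3$, and in the second $\Delta/m\lesssim\rho^2\ell$.

**Step 3: $\theta\le1/2$ and $R\ell\le c_0$.** Now $\ell\le\theta am$, so (8) holds and $\beta^2\ell\le2\theta\Delta$.

Let $\Gamma$ be a deterministic symmetric matrix and put $h=\max_e\|\Gamma B_e\|$. The summands of $\Gamma Y$ have norm $\lesssim h\beta$. By Lemma 3(c), (6) and (7), their two variance sums have norms $\lesssim h^2\theta\Delta$ and $\lesssim\beta^2\|\Gamma\bar M\Gamma\|$. Lemma 1(c) therefore gives

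$$\|\Gamma Y\|^2\lesssim\big(h^2\theta\Delta+\beta^2\|\Gamma\bar M\Gamma\|\big)\ell.$$

Take $\Gamma=\bar G$ and $\Gamma=\bar G^{1/2}$. Since $1/(\theta m^2)\le\alpha^2\theta\Delta$ and $\beta^2\lesssim R\theta\Delta$, we obtain

$$\|\bar GY\|^2\lesssim(\rho^2+1/m)\ell,\qquad\|\bar G^{1/2}Y\|^2\lesssim R\theta\Delta\ell.$$

Next consider

$$E=\bar G^{1/2}(M-\bar M)\bar G^{1/2}=\sum_e\xi_e\bar G^{1/2}B_eB_e^\top\bar G^{1/2}.$$

By (6) and (7), Lemma 1(c) applies with $U,\sigma^2\lesssim R$, so $\|E\|^2\lesssim R\ell$. Choose $c_0$ so that this forces $\|E\|\le1/2$. From $G-\bar G=-\bar G^{1/2}(I+E)^{-1}E\bar G^{1/2}$ we get

$$\|(G-\bar G)Y\|^2\lesssim\frac{\Delta}{m}R^2\ell^2\lesssim\frac{\Delta\ell^2}{m^3}+\frac{\Delta\ell}{\theta am^2}\lesssim\frac{\Delta\ell^2}{m^3}+\rho^2\ell.$$

Since $\tau^2\asymp1/m$, the triangle inequality finishes the proof. ∎

### C. Lower bounds for the opinion distance

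Each of the three summands in (4) is attained by a different network. Throughout this subsection, $a$, $\Delta\ge2$ and $b$ (if finite) are integers as in Definition 1, and

$$\min\{a,b\}\ge K\log\Delta\tag{10}$$

for a sufficiently large absolute constant $K$. In particular, $k$ and $m$ exceed any absolute constant needed below.

Put $(f,\theta')=(b,0)$ if $1/b\ge(1-\theta)/a$, and $(f,\theta')=(a,\theta)$ otherwise. A *follower* is an agent with stubbornness $\theta'$. A follower with $f$ stubborn neighbors meets its degree requirement in Definition 1. Moreover,

$$\frac1{2m}\le\frac{1-\theta'}f\le\frac1m,\qquad\text{so}\quad m/2\le f\le2m\ \text{ if }\theta\le1/2.$$

Let $N=100\Delta$. A *block* is a clique of $N+1$ stubborn agents, each with at most $2\Delta$ neighbors outside the clique. Each of the three networks has a distinguished block $\mathcal H$, the *hub*. Its initial opinion is $\mathbf x=\mathbf 1_{\mathcal H}$, so $\|\mathbf x\|^2\asymp\Delta$. Links called *random* have probability $1/2$, other listed links have probability $1$, and unlisted links have probability $0$. We write $\mathbf z=P\mathbf x$, $\bar{\mathbf z}=\bar P\mathbf x$ and $\mathbf w=\mathbf z-\bar{\mathbf z}$.

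**Lemma 4.** Let $\mathcal B$ be a block, and let $\mathbf v\in[0,1]^n$ be such that $M\mathbf v$ vanishes on $\mathcal B$. Suppose that (i) at most $\theta N\Delta$ links leave $\mathcal B$, or (ii) $\sum_{h\in\mathcal B}v_h\le\Delta$. Then $v_h\le0.03$ on $\mathcal B$.

*Proof.* Summing $[M\mathbf v]_h=0$ over $\mathcal B$ gives

$$\kappa\sum_{h\in\mathcal B}d_hv_h=\sum_{h\in\mathcal B,\ j\notin\mathcal B}A_{hj}(v_j-v_h).\tag{11}$$

Since $\kappa\ge\theta$ and $d_h\ge N$, (i) implies (ii). Under (ii), $Nv_h\le d_hv_h\le\sum_jA_{hj}v_j\le\Delta+2\Delta$. ∎

The vanishing condition holds for $\mathbf v=\mathbf 1-\mathbf z$ on the hub, and for $\mathbf v=\mathbf z$ on any other block.

The first network uses the fact that a more stubborn hub can influence more followers without losing its own opinion.

**Lemma 5 (twins).** If $\theta\Delta\ge4$, there is a network for which $\|\mathbf w\|^2\gtrsim\theta\Delta^2/m^2$ with probability at least $1-4/N$.

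*Proof.* Assign $\lfloor\theta\Delta/4\rfloor$ pairs of followers to each hub agent. The total number of pairs is $J=(N+1)\lfloor\theta\Delta/4\rfloor\asymp\theta\Delta^2$. Give each pair its own new block, and link both followers to the same $f$ agents of that block. Join each follower to its hub agent by a random link.

At most $2J\le\theta N\Delta$ links leave the hub, and $2f\le\theta N\Delta$ links leave each other block. By Lemma 4, in every realization $\mathbf z$ is at least $0.97$ on the hub and at most $0.03$ on the other blocks.

Call a pair $\{i,i'\}$ *split* if exactly one of its two random links is present. By symmetry, $\bar z_i=\bar z_{i'}$. For a split pair, the fixed-point equations of the two followers give

$$|w_i-w_{i'}|=|z_i-z_{i'}|\ge\frac{0.94(1-\theta')}{f+1}\gtrsim\frac1m.\tag{12}$$

The pairs are split independently with probability $1/2$. By Chebyshev's inequality, at least $J/4$ are split with probability at least $1-4/J$. On that event $\|\mathbf w\|^2\gtrsim J/m^2$. ∎

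The second network contains weakly attached clusters, each of which moves as a whole.

**Lemma 6 (clusters).** If $\theta\le1/2$, there is a network for which

$$\|\mathbf w\|^2\gtrsim\frac{\Delta^2}m\min\Big\{1,\frac1{\theta am}\Big\}$$

with probability at least $1/2$. If $\theta af\le1600$, the probability is also at least $1-4af/\Delta^2$.

*Proof.* A *cluster* is a complete bipartite graph between a core of $f$ stubborn agents and a set $\mathcal F$ of $a$ followers. Take $J=\lceil\Delta^2/(af)\rceil\le2\Delta^2/(af)$ clusters. Put $q=1$ if $\theta af\le1600$, and $q=\lfloor\theta af/100\rfloor$ otherwise.

Give each core $q$ random links to the hub, spread evenly over the core. Each core agent then has at most $\lceil q/f\rceil\le a/100$ of them. List the links agent by agent, and assign their hub endpoints cyclically. The links are distinct, and each hub agent receives at most $\Delta$ of them, because $Jq\le2\Delta^2$.

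Summing all rows of $M\mathbf z=\kappa SD\mathbf x$ gives $\sum_{i\in\mathcal V_s}d_i(z_i-x_i)=0$. Hence

$$N\sum_{h\in\mathcal H}(1-z_h)\le\sum_{i\notin\mathcal H}d_i\le3Jaf\le6\Delta^2.$$

By Lemma 4(ii), $z_h\ge0.97$ on the hub in every realization.

Fix a cluster $\mathcal C$. Its followers have a common final opinion $T$ in the random graph and $\bar T$ in the expected graph. The fixed-point equations are

$$T=\frac{1-\theta'}f\sum_{i\in\text{core}}z_i,\qquad z_i=(1-\theta)\Big(T+\sum_{h\in\mathcal H}A_{ih}\frac{z_h-T}{d_i}\Big).$$

With $\nu=[(1-\theta)(1-\theta')]^{-1}-1\in[\theta,6\theta]$, they yield

$$\nu fT=\sum_{i\in\text{core}}\sum_{h\in\mathcal H}A_{ih}\frac{z_h-T}{d_i}.\tag{13}$$

**Case 1: $\theta af\le1600$.** If the cluster's one random link is absent, then $T=0$. If it is present, then

$$T=\frac{z_h}{1+\nu f(a+1)}\ge t_0$$

for an absolute constant $t_0>0$. Whatever $\bar T$ is, one of the two states of this link forces $|T-\bar T|\ge t_0/2$. These states occur independently with probability $1/2$. So at least $J/4$ of them occur with probability at least $\max\{1/2,1-4/J\}$. On that event $\|\mathbf w\|^2\gtrsim Ja\gtrsim\Delta^2/m$.

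**Case 2: $\theta af>1600$.** By (13), $T\le q/(\theta af)\le0.01$ in every realization. We claim that adding any absent random link $\{i,h\}$ of the cluster, with $h\in\mathcal H$, raises $T$ by at least $\lambda=1/(20\theta af)$.

Let primes refer to the graph after the addition, and put $\mathbf u=G'\mathbf 1_{\mathcal F}\ge\mathbf 0$. Lemma 3(a),(b) gives

$$a(T'-T)=u_i\phi_{ih}+u_h\phi_{hi}.$$

Here $\phi_{hi}\ge-1$. The average opinion of the neighbors of $i$ is at most $T+0.01$, so $\phi_{ih}\ge0.95$.

By symmetry, $\mathbf u$ has a constant value $u_*>0$ on $\mathcal F$. The vector $u_*\mathbf 1-\mathbf u$ vanishes on $\mathcal F$, and its image under $M'$ is nonnegative off $\mathcal F$. Principal submatrices of $M'$ have nonnegative inverses, so $\mathbf u\le u_*\mathbf 1$. Since $Jq\le\theta N\Delta$, Lemma 4(i) applied to $\mathbf u/u_*$ gives $u_h\le0.03u_*$. The equation $[M'\mathbf u]_i=0$ gives $u_i\ge(1-\theta)au_*/d'_i\ge0.49u_*$. Thus $a(T'-T)\ge0.4u_*$.

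By Cauchy–Schwarz,

$$a^2=(\mathbf 1_{\mathcal F}^\top\mathbf 1_{\mathcal C})^2\le(\mathbf 1_{\mathcal F}^\top G'\mathbf 1_{\mathcal F})(\mathbf 1_{\mathcal C}^\top M'\mathbf 1_{\mathcal C})\le au_*\big(\kappa(2af+q)+q\big)\le7\theta a^2fu_*.$$

So $u_*\ge1/(7\theta f)$, which proves the claim.

We now follow Erdős's argument for the Littlewood–Offord problem [16]. Condition on the links of all other clusters, and put $j=\lfloor\sqrt q/4\rfloor\ge1$. By the claim, the sets of present links for which $|T-\bar T|<j\lambda/2$ contain no chain of $j+1$ members. By Lemma 1(d), they have total probability at most $1/4$.

Markov's inequality shows that, with probability at least $1/2$, at least half of the clusters satisfy $|T-\bar T|\ge j\lambda/2$. On that event

$$\|\mathbf w\|^2\gtrsim Jaq\lambda^2\gtrsim\frac{\Delta^2}{\theta am^2}.\qquad∎$$

In the third network, the twins shift the hub's average opinion systematically, and many non-stubborn agents copy that shift.

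**Lemma 7 (listeners).** If $m/a\le\theta\le1/m$, there is a network for which $\|\mathbf w\|^2\gtrsim\Delta^2/m^3$ with probability at least $1/2$.

*Proof.* Here $\theta\le1/2$, $\theta\Delta\ge m$ and $a\ge m^2>2m$. In particular $(f,\theta')=(b,0)$.

Start from the network of Lemma 5 and order the hub cyclically. For each of its $N+1$ intervals of length $b$, add $\lfloor\Delta/b\rfloor$ non-stubborn *listeners* linked to exactly that interval. Each hub agent has $\mu=b\lfloor\Delta/b\rfloor\in[\Delta/2,\Delta]$ listeners, so the hub is still a block.

A listener's final opinion is the average of its neighbors' opinions. Its links therefore contribute zero in total to (11) for $\mathbf v=\mathbf 1-\mathbf z$. So condition (ii) of Lemma 4 still holds on the hub, and (12) remains valid.

Define $\mathbf y$ by (9), so that $M\mathbf w=\mathbf y$. Since $M\mathbf z=\kappa SD\mathbf x$,

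$$\kappa\sum_{h\in\mathcal H}d_hw_h=\mathbf z^\top M\mathbf w=\bar{\mathbf z}^\top\mathbf y+\mathbf w^\top M\mathbf w.\tag{14}$$

There are $2J$ random links, and $|\bar{\mathbf z}^\top\mathbf y_e|\le2$ by Lemma 3(b). Thus $\bar{\mathbf z}^\top\mathbf y$ has mean zero and variance at most $2J$. The hub agents share an expected degree $\bar d\le102\Delta$, and $\mathbb E\sum_{h\in\mathcal H}(d_h-\bar d)^2=J/2$. Hence, with probability at least $1/2$, at least $J/4$ pairs are split and

$$|\bar{\mathbf z}^\top\mathbf y|\le10\sqrt J,\qquad\sum_{h\in\mathcal H}(d_h-\bar d)^2\le10J.$$

We work on this event. The two followers of a pair have $f$ common neighbors, so (12) gives

$$\mathbf w^\top M\mathbf w\ge\frac f2\sum_{\text{pairs}}(w_i-w_{i'})^2\gtrsim\frac Jm.$$

Since $J\asymp\theta\Delta^2\ge m^3$ and $m$ is large, this is at least twice $10\sqrt J$. Then (14) gives

$$\sum_{h\in\mathcal H}d_hw_h\gtrsim\frac{J}{\theta m}\asymp\frac{\Delta^2}m.\tag{15}$$

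There are $\mu(N+1)/b$ listeners, and their entries of $\mathbf w$ sum to $(\mu/b)\sum_{h\in\mathcal H}w_h$. By Cauchy–Schwarz,

$$\Big|\sum_{h\in\mathcal H}w_h\Big|\le\sqrt{b(N+1)/\mu}\,\|\mathbf w\|\lesssim\sqrt m\,\|\mathbf w\|.$$

Consequently,

$$\sum_{h\in\mathcal H}d_hw_h\le\bar d\,\Big|\sum_{h\in\mathcal H}w_h\Big|+\sqrt{10J}\,\|\mathbf w\|\lesssim\Delta\sqrt m\,\|\mathbf w\|.$$

Comparison with (15) proves the lemma. ∎

**Theorem 3.** There are absolute constants $K,c>0$ with the following property. Let $\theta\in(0,1)$. Let $\Delta\ge2$ and $a\le\Delta$ be positive integers, let $b\le\Delta$ be a positive integer or let $b=\infty$, and assume (10).

(a) There are a model of type $(a,b,102\Delta)$ and a nonzero $\mathbf x(0)\in\{0,1\}^n$ such that $\mathcal A$ holds with probability one and
$$\mathbb P\big(\|\mathbf x(\infty)-\bar{\mathbf x}(\infty)\|\ge c\rho\|\mathbf x(0)\|\big)\ge1/2.$$

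(b) There is a model of type $(a,b,102\Delta)$ such that, with probability at least $1/2$, $\mathcal A$ holds and $\|P-\bar P\|\ge c(\rho+\tau)$.

*Proof.* (a) In all three networks, the links of probability one already supply the minimum degrees. All degrees are at most $102\Delta$, and $n\lesssim\Delta^3$. By (10), the networks have the stated type.

If $\theta>1/2$, use Lemma 5. Otherwise, consider which of $\theta$, $1/(\theta a)$ and $1/m$ is largest.

- If it is $\theta$, then $\theta\Delta\ge\sqrt a\ge4$, and Lemma 5 applies.
- If it is $1/(\theta a)$, use Lemma 6.
- If it is $1/m$, then $m/a\le\theta\le1/m$, and Lemma 7 applies.

In each case $\|\mathbf w\|^2\gtrsim\rho^2\Delta\asymp\rho^2\|\mathbf x(0)\|^2$ with probability at least $1/2$.

(b) Since $\tau\lesssim\rho$ for $\theta>1/2$, part (a) leaves only one task. For $\theta\le1/2$, we need a model with $\|P-\bar P\|\gtrsim m^{-1/2}$.

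Take a set $\mathcal U$ of $2f$ stubborn agents and a set $\mathcal F$ of $2a$ followers. Make every link between the two sets random. This model has type $(a,b,\Delta)$.

Given a realization in $\mathcal A$, define a test vector by $x_j=d_j-\frac1{2f}\sum_{l\in\mathcal U}d_l$ on $\mathcal U$ and $x_i=0$ on $\mathcal F$. Its entries sum to zero, so $\bar P\mathbf x=\theta\mathbf x$, which vanishes on $\mathcal F$. Let $\Sigma_{\mathcal U}$ and $\Sigma_{\mathcal F}$ be the sums of $d_i[P\mathbf x]_i$ over the two sets. The fixed-point equations give

$$\Sigma_{\mathcal U}=\theta\|\mathbf x\|^2+(1-\theta)\Sigma_{\mathcal F},\qquad\Sigma_{\mathcal F}=(1-\theta')\Sigma_{\mathcal U}.$$

Solving them and using $1-(1-\theta)(1-\theta')\le2\theta$, we obtain

$$\tfrac14\|\mathbf x\|^2\le\Sigma_{\mathcal F}=\sum_{i\in\mathcal F}d_i[(P-\bar P)\mathbf x]_i\le2f\sqrt{2a}\,\|P-\bar P\|\,\|\mathbf x\|.$$

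Divide $\mathcal U$ into $f$ pairs $\{j,j'\}$. Then $\|\mathbf x\|^2\ge\frac12\sum(d_j-d_{j'})^2$. The squares are independent, with mean $a$ and variance at most $2a^2$. Hence $\|\mathbf x\|^2\ge af/4$ with probability at least $1-8/f$. Together with (3), this gives $\|P-\bar P\|\gtrsim f^{-1/2}\asymp m^{-1/2}$ with probability at least $1/2$. ∎

**Remark 2.** Replacing $\Delta$ by $102\Delta$ multiplies $\rho$ by a constant. So under (10), among models of type $(a,b,102\Delta)$, Theorem 1 can be improved by at most a constant factor, and Theorem 2 by at most a factor of order $\log n$.

## V. Examples

In this section all agents are stubborn, so $b=\infty$, and we write $a=\delta$. The *relative distance* is $\|\mathbf x(\infty)-\bar{\mathbf x}(\infty)\|/\|\mathbf x(0)\|$, taken to be infinite outside $\mathcal A$.

**Corollary 1.** Let $(\theta,\delta,\Delta)$ run through a sequence with $\theta\le1/2$ and integers $\Delta\ge\delta\ge K\log\Delta$, $\Delta\ge2$. The relative distance tends to zero in probability, for all choices of models of type $(\delta,\infty,102\Delta)$ and of nonzero deterministic initial opinions, if and only if

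$$\frac{\theta\Delta}{\delta^2}\to0\qquad\text{and}\qquad\frac{\Delta}{\theta\delta^3}\to0.\tag{16}$$

Some choice of $\theta\le1/2$ satisfies (16) if and only if $\Delta=o(\delta^{5/2})$, and then $\theta=\delta^{-1/2}$ does.

*Proof.* Here $m\asymp\delta$, so $\rho^2\asymp\min\{\Delta/\delta,\ \theta\Delta/\delta^2+\Delta/(\theta\delta^3)\}$. As $\Delta/\delta\ge1$, condition (16) is equivalent to $\rho\to0$. The product of the two ratios in (16) is $\Delta^2/\delta^5$, so (16) forces $\delta\to\infty$ and hence $n\to\infty$. Sufficiency follows from Theorem 1 and Markov's inequality. Necessity follows from Theorem 3(a). The last assertion follows from the same product and the fact that the two ratios agree at $\theta=\delta^{-1/2}$. ∎

**Remark 3.** For $\theta\le1/2$, the conditions for concentration compare as follows. Logarithmic factors are omitted in the middle column.

| Regime | Sufficient by (1) | Exact threshold in Corollary 1 |
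|---|---|---|
| $\Delta\asymp\delta$ | $\theta\gg\delta^{-1/2}$ | $\theta\gg\delta^{-2}$ |
| $\theta$ fixed | $\Delta\ll\delta^{4/3}$ | $\Delta\ll\delta^{2}$ |
| Best choice of $\theta$ | $\Delta\ll\delta^{4/3}$ | $\Delta\ll\delta^{5/2}$ |

The extremal networks of Theorem 3 depend on $\theta$. The next example shows that monotonicity also fails when the model and the initial opinions are held fixed.

**Example 1.** Fix $\gamma\in(2,5/2)$, let $\delta\to\infty$, and put $\Delta=\lceil\delta^\gamma\rceil$. Take the disjoint union of the twin network built for $\theta=1/2$ and the cluster network built for $\theta=\delta^{-2}$. Let $\mathbf x(0)$ be the indicator vector of the two hubs. Since $\log n=O(\log\delta)$, this model has type $(\delta,\infty,102\Delta)$ for large $\delta$.

Keep $\Psi$ and $\mathbf x(0)$ fixed and vary only the common stubbornness. Both the relative distance and $\|P-\bar P\|$ have the following limits in probability.

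| $\theta$ | Limit | Reason |
|---|---|---|
| $\delta^{-2}$ | $\infty$ | Lemma 6 gives relative distance $\gtrsim\delta^{(\gamma-1)/2}$ with probability $1-o(1)$ |
| $\delta^{-1/2}$ | $0$ | Theorem 2, with $\rho^2\asymp\delta^{\gamma-5/2}$ and $\tau^2\le1/\delta$ |
| $1/2$ | $\infty$ | Lemma 5 gives relative distance $\gtrsim\delta^{(\gamma-2)/2}$ with probability $1-o(1)$ |
| $1-1/\delta$ | $0$ | Theorem 2, with $\rho^2\asymp\delta^{\gamma-4}$ and $\tau^2\le1/\delta$ |

So the decrease with stubbornness observed in [1] on a homogeneous graph does not extend to general link probabilities. At $\theta=1/2$ the lower bound comes from many small errors. The hub has $O(\Delta)$ agents, and it passes errors of order $1/\delta$ to on the order of $\Delta^2$ followers.

## VI. Conclusion

For the FJ model with independent links, one common stubbornness value and at least logarithmic minimum expected degrees, the worst-case relative opinion distance was shown to have order $\rho$, with the maximum degree specified up to a constant factor. The three terms of $\rho$ are attained by followers of a stubborn hub, by weakly attached clusters, and by a bias that non-stubborn agents copy. The first term grows with $\theta$ and the second decreases, which produces the concentration window.

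For $\|P-\bar P\|$, the worst case has order between $\rho+\tau$ and $(\rho+\tau)\log n$. The exact logarithmic factor is not determined here.

## References

[1] L. Wang, Y. Xing, and K. H. Johansson. On final opinions of the Friedkin-Johnsen model over random graphs with partially stubborn community. arXiv:2409.05063, 2024.

[2] N. E. Friedkin and E. C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 15, 1990.

[3] A. V. Proskurnikov and R. Tempo. A tutorial on modeling and analysis of dynamic social networks. Part I. *Annual Reviews in Control*, 43, 2017.

[4] Y. Xing and K. H. Johansson. Concentration in gossip opinion dynamics over random graphs. arXiv:2301.05352, 2023.

[5] P. Andreou and M. Olvera-Cravioto. Opinion dynamics on non-sparse networks with community structure. arXiv:2401.04598, 2024.

[6] J. Gutiérrez-Ramírez, D. Salas, and V. Verdugo. Mean-field concentration of opinion dynamics in random graphs. arXiv:2412.03207, 2024.

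[7] K. Avrachenkov, A. Kadavankandy, L. Ostroumova Prokhorenkova, and A. Raigorodskii. PageRank in undirected random graphs. arXiv:1703.08057, 2017.

[8] K. Avrachenkov, A. Kadavankandy, and N. Litvak. Mean field analysis of personalized PageRank with implications for local graph clustering. arXiv:1806.07640, 2018.

[9] R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

[10] U. von Luxburg, A. Radl, and M. Hein. Hitting and commute times in large random neighborhood graphs. *Journal of Machine Learning Research*, 15, 2014.

[11] D. Bindel, J. Kleinberg, and S. Oren. How bad is forming your own opinion? *Games and Economic Behavior*, 92, 2015.

[12] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

[13] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

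[14] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[16] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.
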